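\documentclass{article}
\usepackage{amssymb,amsmath}

\newcounter{punct}[section]
\renewcommand{\thepunct}{\thesection.\arabic{punct}}
\newcommand{\punct}[1]{\par\medskip\refstepcounter{punct}{\bf\thepunct. #1}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb R}\def\C{\mathbb C}\def\Z{\mathbb Z}\def\E{\mathbb E}
\def\U{\mathrm U}\def\Herm{\mathrm{Herm}}\def\Mat{\mathrm{Mat}}
\def\Sine{\mathrm{Sine}}\def\cC{\mathcal C}\def\cO{\mathcal O}
\def\la{\langle}\def\ra{\rangle}\def\ov{\overline}\def\sm{\smallskip}
\def\le{\leqslant}\def\ge{\geqslant}\def\phi{\varphi}\def\epsilon{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\supp}{supp}\DeclareMathOperator{\Var}{Var}
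\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
\Large\bf
Rotation-invariant random matrix-valued functions\\
with pairwise independent residues,\\
Jordan algebras, and Dyson's threefold way
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\small Consider a random meromorphic $n\times n$ matrix-valued function that is
Hermitian on the real line and has positive imaginary part in the upper half-plane.
Assume that the law of its Cayley transform is invariant under multiplication by
scalars of modulus $1$. Assume also that, given the poles, the residues are pairwise
independent and have a fixed common law with a finite second moment and a
non-constant norm. No symmetry class is prescribed. We show that this law is a
rank-one Wishart distribution on a simple Jordan algebra. Unless the function is
scalar, the poles form a $\Sine_\beta$ process, and $\beta$ is the Peirce constant of
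the algebra. If the matrix rank of the residues is at most $n/3$, then $\beta=1$, $2$
or $4$. The only other non-scalar possibility is rank $n/2$, where every positive
integer $\beta$ occurs for a suitable $n$.}

\section{The statement}

\punct{The purpose of the paper.}
Eigenvalues of the classical random matrices repel each other with one of three
exponents, $\beta=1,2,4$. Dyson's explanation \cite{Dys} starts with a Hilbert space
and a group of unitary and antiunitary symmetries, and takes the invariant measure on
the matrices compatible with this group. Earlier, Wigner \cite{W1}, \cite{W2} had used
another language. His random object was a meromorphic function, whose poles are the
energy levels and whose residues are the widths. Its statistics were expected not to
depend on the boundary condition by which the function is defined.

The two languages meet in Neretin's paper \cite{Ner}. There the Haar measure of
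$\U(n+m)$ is transferred to rational $n\times n$ matrix-valued functions and is computed
by means of poles and residues. The result is contrasted with Wigner's distributions,
which are built from independent variables. This suggests an inverse problem.
{\it Which distributions on matrix-valued functions combine the invariance inherited
from the Haar measure with independence of the residues?}

We solve this problem for residues with a finite second moment and a non-constant
norm. We assume invariance under a circle only, and pairwise independence suffices
to find the law of the poles and the law of a residue. The symmetry class, the Gaussian
law of the amplitudes and the admissible values of $\beta$ are conclusions. The
non-scalar solutions are Dyson's three classes and one further series, which comes
from Clifford algebras.

\punct{$R$-functions.}\label{ss:R}
An {\it $R$-function} is a meromorphic function $R$ on $\C$ with values in $n\times n$
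matrices such that $R(\ov z)=R(z)^*$, and $\Im R(z):=\frac1{2i}(R(z)-R(z)^*)$ is
positive definite for $\Im z>0$. Its poles are real and simple. Denote the set of poles
by $X=\{x_j\}$ and write
\begin{equation}
R(z)=\frac{W_j}{x_j-z}+H_j+O(z-x_j).
\label{eq:laurent}
\end{equation}
The matrices $W_j$ are non-zero and positive semidefinite. Ignoring the sign, we call
them the {\it residues}.

The Cayley transform $S=(1+iR)(1-iR)^{-1}$ is strictly contractive in the upper
half-plane and unitary on $\R$. The rotation $S\mapsto e^{2i\theta}S$ gives a new
$R$-function
$$
R_\theta=(R\cos\theta+\sin\theta)(\cos\theta-R\sin\theta)^{-1}.
$$
For a Weyl function of a differential operator this is a change of the boundary
condition. We consider random $R$-functions with two properties.

\sm

(I) {\it For each $\theta$ the functions $R_\theta$ and $R$ have the same law.}

\sm

(II) {\it Conditionally on $X$, the residues are pairwise independent and have a common
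non-random law $\nu$, with $\int\|W\|^2\,d\nu<\infty$.}

\sm

Here $\|\cdot\|$ is the operator norm. Nothing is assumed about the law of $X$, not even
translation invariance. The mean of $\nu$ is automatically a scalar matrix (see
Subsect.~\ref{ss:far}). {\it After a dilation of the variable $z$, we always assume that
this mean is $1$.}

\sm

{\sc Example.} Let $g=(g_{kl})_{k,l=1,2}$ be a unitary block matrix of size $n+m$, and let
$\chi(\lambda)=g_{11}+\lambda g_{12}(1-\lambda g_{22})^{-1}g_{21}$ be its Livshits
characteristic function. Fix $L>0$ and put
\begin{equation}
S(z)=-\lambda\chi(\lambda),\qquad \lambda=e^{2iz/L}.
\label{eq:livshits}
\end{equation}
Then $R(z)$ is the upper left $n\times n$ block of $i(1+\lambda g)(1-\lambda g)^{-1}$.
So the numbers $e^{-2ix_j/L}$ are eigenvalues of $g$, and the $W_j/L$ are the upper left
blocks of the corresponding spectral projections. Condition (I) holds if the law of $g$ is
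invariant under left multiplication by the matrices $\diag(e^{i\theta}1_n,1_m)$.
For the Haar measure and $L=n+m$, condition (II) holds in the limit $m\to\infty$.
\hfill$\boxtimes$

\punct{Jordan algebras and Wishart distributions.}\label{ss:jordan}
For the facts in this subsection, see \cite{FK}, Chapters III--V and VII.
By a {\it Jordan algebra} we mean a real subspace $V$ of the space $\Herm_n$ of Hermitian
matrices that is closed under the product $A\circ B=\frac12(AB+BA)$. It is a direct sum
of simple ideals, whose units are mutually orthogonal projections.

Let $V$ be simple and contain $1$. Then $1$ is a sum of $r$ minimal projections of $V$,
all minimal projections have matrix rank $n/r$, and
$$
\dim V=r+\tfrac12\,d\,r(r-1).
$$
The number $r$ is the {\it rank} of $V$. For $r\ge2$ the integer $d$ is the
{\it Peirce constant}. The possibilities are as follows.

\sm

$\bullet$ $r=1$. Then $V=\R\cdot1$.

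$\bullet$ $r=2$. Then $V$ is spanned by $1$ and $d+1$ anticommuting Hermitian
involutions. Any $d\ge1$ occurs, provided $2^{\lfloor(d+1)/2\rfloor}$ divides $n$.

$\bullet$ $r\ge3$. Then $V$ is isomorphic to the algebra of real, complex or quaternionic
Hermitian $r\times r$ matrices, and $d=1$, $2$ or $4$ respectively.

\sm

Denote by $\nu_{V,\beta}$ the probability measure on $V$ with the Laplace transform
\begin{equation}
\int e^{-\tr ZW}\,d\nu_{V,\beta}(W)=\det(1+cZ)^{-1/c},\qquad c=\frac{2n}{r\beta},
\quad Z\in V,\ Z\ge0 .
\label{eq:wishart}
\end{equation}
We need it for $r=1$, $\beta>0$, and for $r\ge2$, $\beta=d$. In these cases it is the
{\it rank-one Wishart distribution}: $W=wP$, where $P$ is a uniformly distributed
minimal projection of $V$, and $w$ is an independent gamma variable with shape $r\beta/2$
and mean $r$. If $V$ is the algebra of all real symmetric or of all Hermitian matrices, then
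$W=\xi\xi^*$ with a standard real or complex Gaussian vector $\xi$. This is the law of
Porter and Thomas \cite{PT}.

We normalize the process $\Sine_\beta$ of \cite{VV1} to have density $1/\pi$. It has no
multiple points. By \cite{KS}, \cite{Nak}, it is the limit as $N\to\infty$ of the circular
ensemble
\begin{equation}
\mathrm{const}\cdot\prod_{1\le j<k\le N}\Bigl|\sin\frac{x_j-x_k}N\Bigr|^\beta
\prod_j dx_j,\qquad x_j\in\R/\pi N\Z .
\label{eq:circular}
\end{equation}

\punct{The classification.}

\begin{theorem}\label{th:main}
Let a random $R$-function satisfy {\rm(I)} and {\rm(II)}, and suppose that $\|W\|$ is not
$\nu$-almost surely constant. Let $V$ be the real linear span of $\supp\nu$.

\sm

{\rm a)} $V$ is a simple Jordan algebra containing $1$. If $r$ is its rank, then almost
surely all residues have matrix rank $n/r$, and $R$ takes values in $V+iV$.

\sm

{\rm b)} $\nu=\nu_{V,\beta}$ for some $\beta>0$.

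\sm

{\rm c)} If $r\ge2$, then $\beta=d$ and the poles form the process $\Sine_\beta$. In
particular, if the matrix rank of the residues is at most $n/3$, then $\beta\in\{1,2,4\}$.
\end{theorem}

For instance, let $n\ge2$ and let the residues have matrix rank one. Then $r=n$, and $V$ is
either $\Herm_n$ or a unitary conjugate of the algebra of real symmetric matrices. In the
second case $R$ has a time-reversal symmetry, although none was assumed. At the other
extreme, $r=1$ means that $R$ is a scalar function times the unit matrix.

Every algebra of rank $r\ge2$ does occur.

\begin{theorem}\label{th:exist}
Let $V\subset\Herm_n$ be a simple Jordan algebra of rank $r\ge2$ containing $1$, and let
$\beta=d$. Take the process $\Sine_\beta$ as $X$, and attach to its points mutually
independent matrices $W_j$ with the law $\nu_{V,\beta}$. Then the limit
\begin{equation}
R(z)=\lim_{l\to\infty}\sum_jW_j\Bigl(\frac1{x_j-z}-\frac{x_j}{x_j^2+4^l}\Bigr)
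\label{eq:series}
\end{equation}
exists almost surely and is an $R$-function, which we denote by $R_V$. The law of its Cayley
transform is invariant under all the maps
\begin{equation}
S\mapsto e^{iA}Se^{iA},\qquad A\in V .
\label{eq:K}
\end{equation}
In particular, {\rm(I)} holds. For each real $x$ the law of $S(x)$ is the unique
probability measure on $\exp(iV)$ invariant under {\rm(\ref{eq:K})}.
\end{theorem}

For the real, complex and quaternionic algebras, the last measure is the corresponding
circular ensemble of Dyson. The first solution outside his list has $n=4$, residues of
rank $2$, and poles $\Sine_3$.

We shall see that (\ref{eq:series}) holds for every function in Theorem \ref{th:main}.
Hence, {\it if such a function is non-scalar and its residues are mutually independent
given $X$, then it has the law of $R_V$.} Under pairwise independence alone we make no
claim about the joint law of three or more residues.

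\sm

{\sc Remark.} The assumption on $\|W\|$ cannot be dropped. Let
$$
S(z)=\begin{pmatrix}0&e^{i(4tz+\xi_1)}\\ e^{i(4(1-t)z+\xi_2)}&0\end{pmatrix},
$$
where $t\in(0,1)$ and $\xi_1,\xi_2\in\R/2\pi\Z$ are independent and uniform. The poles form
a lattice with step $\pi/2$, determined by $\xi_1+\xi_2$. The residue $W_j$ is the
projection onto the vector $(1,-e^{-i(4tx_j+\xi_1)})$. Given $X$, these phases are
uniform and pairwise independent. So (I) and (II) hold, but $\nu$ is not a Wishart
distribution. \hfill$\boxtimes$

\sm

The part of the proof that deals with the poles uses only second moments. It gives the
following statement, which includes the scalar case.

\begin{theorem}\label{th:uncorr}
Let a random $R$-function satisfy {\rm(I)}, and let all its residues have the same
non-random rank $p$. Suppose that, conditionally on $X$, the residues have mean $1$,
entries of different residues are uncorrelated, and the traces $\tr W_j$ have a common
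non-random variance $\sigma^2\in(0,\infty)$. If $\beta:=2np/\sigma^2$ is rational, then the
poles form the process $\Sine_\beta$.
\end{theorem}

Rationality enters only through a uniqueness theorem of Bourgade and Huang \cite{BH},
whose other hypotheses we verify for every $\beta>0$. An extension of their theorem to
all $\beta>0$ is the subject of the preprint \cite{Loop}, which we do not use.

We now return to unitary matrices. Convergence of marked configurations $\{(x_j,W_j)\}$
is tested on bounded continuous functions of $(x,W)$ vanishing for large $|x|$.

\begin{corollary}\label{cor}
{\rm a)} Let $g_N\in\U(n+m_N)$ be random matrices whose laws are invariant under left
multiplication by $\diag(e^{i\theta}1_n,1_{m_N})$. Define $\{(x_j,W_j)\}$ by
{\rm(\ref{eq:livshits})} with some $L=L_N$. Suppose that these configurations converge in
law to an infinite configuration with distinct points and non-zero marks. If the limit
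satisfies {\rm(II)}, with mean $1$ and non-constant $\|W\|$, then the conclusions of Theorem
{\rm\ref{th:main}} on $V$, $\nu$ and $X$ hold for it. The same is true for the hypotheses
and the conclusion of Theorem {\rm\ref{th:uncorr}}.

\sm

{\rm b)} In Theorem {\rm\ref{th:main}}, let $n\ge2$, let the residues be mutually
independent given $X$, and let the law of $S$ be invariant under left multiplication by
diagonal unitary matrices. Then $R$ has the law of $R_{\Herm_n}$. This law is the limit as
$m\to\infty$ of the image of the Haar measure of $\U(n+m)$ under {\rm(\ref{eq:livshits})},
with $L=n+m$.
\end{corollary}

Part b) characterizes the scaling limit of the measures of \cite{Ner}. The invariance in part a)
holds for the product of a diagonal matrix of independent uniform phases and any fixed unitary
matrix. For such products it reduces the eigenvalue statistics to a property of pairs of
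eigenvectors. We do not verify this property for any new model.

\punct{Related works.}
For the classical ensembles, the invariance of the whole function $S$ under multiplication
by constant unitary matrices is a standard tool in chaotic scattering, see \cite{BFB},
\cite{FS}. For $n=1$ and any $\beta$, invariant models with weights independent of the
poles were constructed by Killip and Nenciu \cite{KN}, and in infinite volume by Najnudel and
Vir\'ag \cite{NV} and Valk\'o and Vir\'ag \cite{VV2}. These works go from a model to its
properties. Theorem \ref{th:exist} extends them to all $V$ of rank at least $2$, and Theorem
\ref{th:main} is a converse.

The process $\Sine_\beta$ satisfies the Dobrushin--Lanford--Ruelle equations \cite{DHLM}.
It has recently been characterized by these equations \cite{As}, \cite{CL} and by the loop
equations \cite{BH}. In those theorems the logarithmic interaction and the number $\beta$
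are given in advance. Here both have to be derived, and \cite{BH} then identifies the
process.

We treat the rotation as a dynamics of levels, in the spirit of Pechukas \cite{Pe} and
Yukawa \cite{Yu}. Lemma \ref{l:dlr} is an analogue of the fact that a stationary state of a
Hamiltonian gas with Maxwellian velocities is Gibbsian, cf.~\cite{OVY}. Jordan algebras
were extracted from identities for Laplace transforms by Casalis \cite{Ca} and by Letac and
Weso{\l}owski \cite{LW}, who assume a quadratic variance function or a quadratic regression.
Subsect.~\ref{ss:algebra} follows this idea. The identity that we use there comes from near
collisions of two poles (Lemma \ref{l:pair}).

\section{Proof}

Notation:

\sm

$\la A,B\ra=\tr AB$ is the inner product in $\Herm_n$, and $|A|$ is the Hilbert--Schmidt
norm of a matrix;

\sm

$\E_X$ is the conditional expectation given $X$;

\sm

$p_j=\rk W_j$ and $w_j=\tr W_j/p_j$;

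\sm

a dot denotes the derivative in $\theta$, and $C$ denotes non-random constants.

\punct{The motion of poles.}\label{ss:motion}
Fix an $R$-function. The matrix $S(x)$ is unitary and analytic on $\R$. By Rellich's
theorem (see \cite{Kato}, Chapter II),
$$
S(x)=\sum_\alpha e^{2i\phi_\alpha(x)}P_\alpha(x),\qquad
R_\theta(x)=\sum_\alpha\tan\bigl(\phi_\alpha(x)+\theta\bigr)P_\alpha(x).
$$
Here $\phi_\alpha$ and $P_\alpha$ are real analytic on $\R$, the $P_\alpha(x)$ are mutually
orthogonal projections with sum $1$, and the functions $e^{2i\phi_\alpha}$ are distinct.
Each $R_\theta$ has simple poles with positive semidefinite residues, so $\phi_\alpha'>0$
everywhere.

Thus the poles of $R_\theta$ are the solutions of $\phi_\alpha(x)+\theta=\pi/2+\pi l$. We label
them by the pairs $(\alpha,l)$ and give them the residues $P_\alpha(x)/\phi'_\alpha(x)$.
Labelled poles and their residues are smooth in $\theta$. The points $x$ at which two of the
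functions $e^{2i\phi_\alpha}$ agree form a discrete set. So for all but countably many
$\theta$ the labelled poles are distinct. For such $\theta$, we compare the polar parts in
the equation $\dot R=1+R^2$ and get
\begin{equation}
\dot x_j=-w_j,\qquad \dot W_j=2W_j\circ H_j,\qquad \dot w_j=2\la W_j/p_j,H_j\ra .
\label{eq:motion}
\end{equation}
By Fubini's theorem, condition (I) implies that almost surely
\begin{equation}
W_j=w_jP_j,\quad\text{where $P_j$ is a projection.}
\label{eq:proj}
\end{equation}
In particular $w_j=\|W_j\|$.

For $f\in C_c^\infty(\R)$ and a configuration $Y$, put $\Pi(Y)=\prod_{t\in Y}(1-f(t))$. We
use test functions
\begin{equation}
\begin{gathered}
\Phi=\sum_jF(x_j,W_j)\,\Pi(X\setminus x_j),\\
\Phi=\sum_{j\ne k}F(x_j,W_j,x_k,W_k)\,\Pi(X\setminus\{x_j,x_k\}).
\end{gathered}
\label{eq:test}
\end{equation}
Here $F$ is smooth, its matrix arguments run over the manifold of positive multiples of
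non-zero projections, and it has compact support in the real arguments. Denote by
$\dot\Phi$ the derivative computed from (\ref{eq:motion}).

\begin{lemma}\label{l:stat}
If {\rm(I)} holds and $\dot\Phi$ is integrable, then $\E\dot\Phi=0$.
\end{lemma}

{\sc Proof.} Evaluate $\Phi$ on the labelled poles of $R_\theta$. Only finitely many of
them visit a given compact set while $\theta\in[0,\pi]$. So we get a smooth $\pi$-periodic
function of $\theta$, whose derivative is $\dot\Phi(R_\theta)$ for almost all $\theta$. Hence
$\pi\,\E\dot\Phi=\E\int_0^\pi\dot\Phi(R_\theta)\,d\theta=0$. \hfill$\square$

\punct{Behavior far from the real line.}\label{ss:far}
Assume (I). For $y=\Im z>0$ we have
\begin{equation}
R_\theta(z)-i=2i\sum_{k\ge1}\bigl(-e^{2i\theta}S(z)\bigr)^k .
\label{eq:fourier}
\end{equation}
So the average of $\Im R_\theta(z)$ over $\theta$ is $1$, and $\E\Im R(z)=1$. On the other
hand, the Herglotz representation reads
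$$
\Im R(z)=By+\sum_jk_jW_j,\qquad B\ge0,\quad k_j:=\frac y{|x_j-z|^2}.
$$
Take expectations. By the uniqueness of this representation, $B=0$ almost surely, and the
mean of the measure $\sum W_j\delta_{x_j}$ is $1\cdot dx/\pi$. If $\E_XW_j$ is a fixed
matrix, it is therefore scalar. When it equals $1$, the intensity of $X$ is $dx/\pi$.

Until the end of Subsect.~\ref{ss:loop} we use only (I) and the following condition.

\sm

(U) {\it Given $X$, the triples $(W_j,\,W_j/p_j,\,p_j)$ are square integrable and pairwise
uncorrelated. We have $\E_XW_j=1$. The means $\ov w=\E_Xw_j$, $\ov p=\E_Xp_j$ and the
conditional variance $v$ of $w_j$ are non-random and do not depend on $j$, and $v>0$.}

\sm

It holds under the hypotheses of Theorem \ref{th:main}, by (\ref{eq:proj}), and under those
of Theorem \ref{th:uncorr}. Since $|W_j|\le nw_j$, the moments $\E_X|W_j|^2$ are bounded. Put
\begin{equation}
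\beta:=2\ov w/v .
\label{eq:beta}
\end{equation}
In Theorem \ref{th:uncorr} this equals $2np/\sigma^2$. For a configuration $Y$, let
$$
m_Y(z):=\lim_{l\to\infty}\sum_{t\in Y}\Bigl(\frac1{t-z}-\frac t{t^2+4^l}\Bigr),
$$
if the limit exists. Adding a point $t$ to $Y$ adds $1/(t-z)$ to $m_Y$. We write $m=m_X$ and
$h_j=m_{X\setminus x_j}(x_j)$.

\begin{lemma}\label{l:apriori}
Almost surely $X$ is infinite, $m$ exists, and {\rm(\ref{eq:series})} holds. Moreover,
\begin{gather}
\E|m(z)-i|^2\le C(y^{-1}+y^{-2}),\qquad y=\Im z>0,
\label{eq:L2}\\
H_j=h_j+\sum_{k\ne j}\frac{W_k-1}{x_k-x_j},
\label{eq:H}
\end{gather}
where the series converges in $L^2$ conditionally on $X$.
\end{lemma}

{\sc Proof.} Put $\rho=\sum k_j$. Then $\E\rho=1$ and $\sum k_j^2\le\rho/y$. By (U),
$$
\E\,|\Im R(z)-\rho|^2\le C/y,\qquad \E\,\Bigl|\sum p_jk_j-\ov p\,\rho\Bigr|^2\le C/y .
$$
By (I), the same bounds hold for $R_\theta$. The phases $\phi_\alpha$ are increasing. So in
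any interval the numbers of poles of $R$ and of $R_\theta$, counted with the weights $p_j$,
differ by at most $n$. The function $t\mapsto y/|t-z|^2$ has maximum $1/y$, and its
superlevel sets are intervals. Hence the sums $\sum p_jk_j$ for $R$ and for $R_\theta$
differ by at most $n/y$. Together these bounds give
$$
\E\,|\Im R(z)-\Im R_\theta(z)|^2\le C(y^{-1}+y^{-2}).
$$
Averaging over $\theta$, we may replace $\Im R_\theta(z)$ here by $1$. Next, (\ref{eq:fourier})
gives $\int_0^\pi\tr(R_\theta(z)-i)^2\,d\theta=0$. So $|\Re R_\theta(z)|^2$ and
$|\Im R_\theta(z)-1|^2$ have equal averages over $\theta$, and by (I)
\begin{equation}
\E\,|R(z)-i|^2\le C(y^{-1}+y^{-2}).
\label{eq:L2R}
\end{equation}

It follows that $R(2^li)$ and $\E_XR(2^li)$ tend to $i$ almost surely. The sum in
(\ref{eq:series}) equals $R(z)-\Re R(2^li)$, which proves (\ref{eq:series}). Applying $\E_X$
to this sum, we see that $m$ exists and that $\E_XR(z)=m(z)\cdot1$. So (\ref{eq:L2R}) implies
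(\ref{eq:L2}). Since $\Im m(2^li)\to1$, the set $X$ is infinite. Finally,
$\sum_k(W_k-1)x_k/(x_k^2+4^l)\to0$ in conditional $L^2$, and therefore (\ref{eq:series})
gives (\ref{eq:H}). \hfill$\square$

\sm

We record an elementary bound. Let $J$ be a bounded open interval, let $K\subset J$ be compact,
and let $f\in C_c^\infty(\R)$. If $Y\cap J=\varnothing$ and $x\in K$, then
\begin{equation}
|m_Y(x)|+\sum_{t\in Y}\frac1{(t-x)^2}+\#(Y\cap\supp f)\le C\bigl(1+|m_Y(i)|\bigr).
\label{eq:env}
\end{equation}
Indeed, $|m_Y(x)-m_Y(i)|$ and the last two terms on the left are at most
$C\sum_{t\in Y}(1+t^2)^{-1}=C\Im m_Y(i)$.

\punct{Conditional distributions of poles.}

\begin{lemma}\label{l:dlr}
Let $I$ be a bounded open interval. Given $Y=X\setminus I$ and $k=\#(X\cap I)$, the points
$t_1<\dots<t_k$ of $X\cap I$ have a density proportional to
\begin{equation}
\prod_{j<l}(t_l-t_j)^\beta\prod_je^{U(t_j)},\qquad\text{where } U'=-\beta m_Y .
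\label{eq:dlr}
\end{equation}
\end{lemma}

{\sc Proof.} Let $J$ be a bounded open interval and $u\in C_c^\infty(J)$. Let $0\le f\le1$ and
$f=1$ on $J$. Take
$$
\Phi=\sum_j(w_j-\ov w)\,u(x_j)\,\Pi(X\setminus x_j).
$$
Both $1-f$ and $f'$ vanish on $J$. So $\dot\Phi=0$ unless $X\cap J$ is a single point $x_j$,
and in that case
$$
\dot\Phi=2\la W_j/p_j,H_j\ra\,u\,\Pi-(w_j-\ov w)\,w_j\,u'\,\Pi
-(w_j-\ov w)\,u\sum_{l\ne j}w_l\frac{\partial\Pi}{\partial x_l}.
$$
By (\ref{eq:H}) and (\ref{eq:env}), $\E_X|\dot\Phi|\le C(1+|m(i)|)$, so $\dot\Phi$ is integrable.
By (U), $\E_X\dot\Phi=(2\ov w\,h_ju-v\,u')\,\Pi$. Lemma \ref{l:stat} now gives, for $G=\Pi$,
\begin{equation}
\E\sum_j\mathbf 1_{X\cap J=\{x_j\}}\,\bigl(u'(x_j)-\beta h_ju(x_j)\bigr)\,G(X\setminus J)=0 .
\label{eq:one}
\end{equation}
Almost surely no pole lies on $\partial J$. On configurations in $\R\setminus\ov J$ the
functions $\Pi$ form a multiplicative family. It generates the Borel $\sigma$-algebra and has $1$
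as a bounded pointwise limit. By the monotone class theorem, (\ref{eq:one}) holds for all
bounded measurable $G$.

Now take disjoint open intervals $J_1<\dots<J_k$ in $I$ and functions
$u_l\in C_c^\infty(J_l)$. Apply (\ref{eq:one}) with $J=J_j$ and $u=u_j$. As $G$ take the
product of a bounded function of $X\setminus I$, of $\prod_{l\ne j}u_l(t_l)$, and of the
indicator that $I\setminus J_j$ contains exactly $k-1$ poles $t_l$, one in each $J_l$, $l\ne j$.
It suffices to do this for a countable dense family of choices. We find that for almost all
$Y$ the conditional law $\varsigma$ of $(t_1,\dots,t_k)$ satisfies
$$
\frac{\partial\varsigma}{\partial t_j}
=-\beta\Bigl(m_Y(t_j)+\sum_{l\ne j}\frac1{t_l-t_j}\Bigr)\varsigma,\qquad j=1,\dots,k,
$$
in the sense of distributions on the open simplex. The smooth positive function
(\ref{eq:dlr}) satisfies the same equations. So the ratio has zero gradient and is constant.
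\hfill$\square$

\sm

The function $m_Y$ increases on $I$. Hence $U$ is concave, and $e^U$ is bounded on $I$.

\punct{Loop equations. Proof of Theorem \ref{th:uncorr}.}\label{ss:loop}
We use the following result (\cite{BH}, Theorem 1.5).

\sm

{\it Let $\beta>0$ be rational. Let $s$ be a random scalar Nevanlinna function whose
representing measure is a locally finite sum of unit masses, and let $s(z)$ have moments of all
orders for $z\notin\R$. Suppose that for all $q\ge0$ and all $z,z_1,\dots,z_q\in\C\setminus\R$,
\begin{multline}
\E\Bigl[\Bigl(\frac{2-\beta}\beta\,s'(z)+s(z)^2+1\Bigr)\prod_{b}s(z_b)\Bigr]+{}\\
+\frac2\beta\sum_b\E\Bigl[\frac\partial{\partial z_b}\Bigl(\frac{s(z)-s(z_b)}{z-z_b}\Bigr)
\prod_{a\ne b}s(z_a)\Bigr]=0 .
\label{eq:BH}
\end{multline}
Then the poles of $s$ form the process $\Sine_\beta$.}

\sm

Theorem \ref{th:uncorr} is thus a consequence of the next lemma.

\begin{lemma}\label{l:loop}
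Assume {\rm(I)} and {\rm(U)}. Then $m(z)$ has moments of all orders for $z\notin\R$, and $s=m$
satisfies {\rm(\ref{eq:BH})} with $\beta$ given by {\rm(\ref{eq:beta})}.
\end{lemma}

{\sc Proof.} Let $\Psi=F(m(z_1),\dots,m(z_q))$, where $F$ is a bounded smooth function on
$\C^q$ with bounded gradient. Put $z_{q+b}=\ov z_b$. Let $\Psi_b$ and $\Psi_{q+b}$ be the values
of the holomorphic and antiholomorphic derivatives of $F$ in the $b$-th argument. Then
$\partial\Psi/\partial x_j=-\sum_b\Psi_b/(x_j-z_b)^2$. Consider the meromorphic function
$$
Q(\zeta)=\Bigl(\frac{2-\beta}\beta\,m'(\zeta)+m(\zeta)^2+1\Bigr)\Psi
+\frac2\beta\sum_{b=1}^{2q}\Psi_b\sum_j\frac1{(x_j-\zeta)(x_j-z_b)^2}.
$$
We first show that $\E Q(z)=0$. For $\Im\zeta=y>0$ we have $|m'(\zeta)|\le\Im m(\zeta)/y$. So
(\ref{eq:L2}) and the symmetry of $m$ give
\begin{equation}
\E|Q(\zeta)|\le C\bigl(|y|^{-1/2}+|y|^{-2}\bigr),\qquad y=\Im\zeta\ne0 .
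\label{eq:Q}
\end{equation}
The polar part of $Q$ at $x_j$ is
$$
\frac2\beta\Bigl(\frac\Psi{(\zeta-x_j)^2}
+\frac{\partial\Psi/\partial x_j-\beta h_j\Psi}{\zeta-x_j}\Bigr).
$$

Take $\omega_0\in C_c^\infty(\R)$ equal to $1$ near $0$, and put
$$
\omega(x+iy)=\bigl(\omega_0(x)+iy\,\omega_0'(x)-\tfrac12y^2\omega_0''(x)\bigr)\,\omega_0(y).
$$
Then $\omega=1$ near $0$ and $|\ov\partial\omega|\le Cy^2$. Let
$u(\zeta)=\omega(\zeta/L)/(\zeta-z)$. For large $L$ the Cauchy--Green formula gives
\begin{multline*}
Q(z)+\frac2\beta\sum_j\Bigl(\frac\partial{\partial x_j}-\beta h_j\Bigr)\bigl(u(x_j)\Psi\bigr)=\\
=-\frac1{\pi L}\int_\C\frac{Q(\zeta)\,(\ov\partial\omega)(\zeta/L)}{\zeta-z}\,d\Re\zeta\,d\Im\zeta .
\end{multline*}
On the support of the integrand, $|\zeta|$ and $|\zeta-z|$ are of order $L$. So by (\ref{eq:Q})
the right-hand side has $L^1$-norm $O(L^{-1/2})$. In particular, the sum over $j$ is integrable.

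Condition as in Lemma \ref{l:dlr}, with an interval $I\supset\R\cap\supp u$. The $j$-th term
of the sum, multiplied by the density (\ref{eq:dlr}), is the $t_j$-derivative of the product of
$u(t_j)\Psi$ and this density. Since $\beta>0$, the derivative is integrable over the simplex, and
the product vanishes at both ends of the range of $t_j$. So the sum has mean zero. Letting
$L\to\infty$, we get $\E Q(z)=0$.

To bound the moments, take $q=1$, $z_1=z$, write $m$ for $m(z)$, and put
$$
\Psi=\ov m^{\,2}\,T,\qquad T=\frac{(1+|m|^2)^k}{(1+\epsilon|m|^2)^{k+1}},\qquad 0<\epsilon<1 .
$$
We have $|m'(z)|+\sum|x_j-z|^{-3}\le C|m|$ and $|\Psi_b|\le C|m|\,T$, where $C$ depends on $z$
and $k$ but not on $\epsilon$. The identity $\E Q(z)=0$ gives
$$
\E\,|m|^4T\le C\,\E\,(|m|^2+|m|^3)\,T .
$$
Both sides are finite by (\ref{eq:L2}). The contribution of large $|m|$ to the right-hand side is
absorbed by the left-hand side, so $\E|m|^4T$ is bounded uniformly in $\epsilon$. Hence
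$\E|m|^{2k+4}<\infty$ for every $k$.

By truncation, the identity $\E Q(z)=0$ now extends to $\Psi=\prod_bm(z_b)$. For this
$\Psi$ it is (\ref{eq:BH}). \hfill$\square$

\punct{Close pairs of poles.}
In this subsection and the next one we assume the hypotheses of Theorem \ref{th:main}. Let $W$
be a random matrix with the law $\nu$. For smooth real functions $\phi$, $\psi$ with bounded
gradients on the cone $W\ge0$, put
$$
M_\psi=\E\,(W-1)\,\psi(W),\qquad
\Lambda(\phi,\psi)=\E\,\la\nabla\phi(W),\,W\circ M_\psi\ra .
$$

\begin{lemma}\label{l:pair}
$\Lambda(\phi,\psi)=\Lambda(\psi,\phi)$.
\end{lemma}

Pairwise independence says nothing about the joint law of a pair of residues and a third one.
We get around this by looking at two poles at a small distance $\epsilon$. Their interaction
is of order $1/\epsilon$ and dominates the influence of all the other poles.

\sm

{\sc Proof.} Adding constants, we assume $\E\phi(W)=\E\psi(W)=0$. Put
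$D=\Lambda(\phi,\psi)-\Lambda(\psi,\phi)$. Since $X$ is infinite, there are bounded open
intervals $J$, $J'$ with $\ov J\subset J'$ such that, with positive probability, $J'$ contains
exactly two poles and both lie in $J$. Take $f\in C_c^\infty(J')$ with $0\le f\le1$ and $f=1$ on
$J$. Take non-zero functions $u\in C_c^\infty(J)$ and $\eta\in C_c^\infty((1,2))$ with values in
$[0,1]$. Choose $\delta>0$ so that the closed $\delta$-neighborhood $K$ of $\supp u$ lies in $J$.
For $2\epsilon<\delta$, put
$$
\Phi=\sum_{j\ne k}\phi(W_j)\,\psi(W_k)\,u(x_j)\,\eta\Bigl(\frac{x_k-x_j}\epsilon\Bigr)\,
\Pi(X\setminus\{x_j,x_k\}).
$$
Then $\dot\Phi=0$ outside the event $\Omega=\{\#(X\cap J)=2\}$. On $\Omega$ denote the two poles
by $t_1<t_2$ and their residues by $W_1$, $W_2$. Put $s=t_2-t_1$, $Y=X\setminus J$, and
$\Gamma=C(1+|m_Y(i)|)$ with a large constant $C$ independent of $\epsilon$. By Lemma
\ref{l:loop}, $\mathbf 1_\Omega\Gamma$ has moments of all orders.

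There are three kinds of terms in $\dot\Phi$.

\sm

1) Terms coming from $\dot t_1$ and $\dot t_2$. Each is a function of $X$ times
$w_1\phi(W_1)\psi(W_2)$ or $w_2\phi(W_1)\psi(W_2)$. By (II), their conditional means are zero.

\sm

2) Terms coming from the motion of $Y$. The factors $\phi(W_1)\psi(W_2)$ and $w_l$ have bounded
conditional $L^2$-norms. By (\ref{eq:env}), the sum of these terms has conditional $L^1$-norm at
most $u(t_1)\,\eta(s/\epsilon)\,\Gamma$.

\sm

3) Terms coming from $\dot W_1$ and $\dot W_2$. By (\ref{eq:H}) and (\ref{eq:env}), the matrices
$H_1-W_2/s$ and $H_2+W_1/s$ have conditional $L^2$-norms at most $\Gamma$. In $\dot\Phi$ they are
multiplied by factors bounded by $C|W_1|\,|\psi(W_2)|$ and $C|\phi(W_1)|\,|W_2|$, which have
bounded conditional $L^2$-norms by (II). The remaining parts $W_2/s$ and $-W_1/s$ contribute
$u(t_1)\,\eta(s/\epsilon)\,\Pi(Y)\cdot2D/s$ to the conditional mean.

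\sm

Thus $\dot\Phi$ is integrable, and
$$
\E_X\dot\Phi=\mathbf 1_\Omega\,u(t_1)\,\eta(s/\epsilon)
\Bigl(\frac{2D\,\Pi(Y)}s+O(\Gamma)\Bigr)
$$
uniformly in $\epsilon$. Let $q_\epsilon(Y)$ be the conditional mean of $u(t_1)\eta(s/\epsilon)$
given $\Omega$ and $Y$. Since $s<2\epsilon$ on the support of $\eta(s/\epsilon)$, Lemma
\ref{l:stat} gives
\begin{equation}
|D|\;\E\bigl[\mathbf 1_\Omega\,\Pi(Y)\,q_\epsilon\bigr]
\le C\epsilon\;\E\bigl[\mathbf 1_\Omega\,\Gamma\,q_\epsilon\bigr].
\label{eq:D}
\end{equation}

By Lemma \ref{l:dlr}, the conditional density of $(t_1,t_2)$ is proportional to
$s^\beta e^{U(t_1)+U(t_2)}$. So $q_\epsilon/\epsilon^{\beta+1}$ has a positive limit as
$\epsilon\to0$. We also have
$$
q_\epsilon\le e^2(2\epsilon\Gamma)^{\beta+1}.
$$
This is obvious if $2\epsilon\Gamma\ge1$. Otherwise, we use that $\Gamma\ge1/\delta$ and that
$|U'|\le\Gamma$ on $K$. For $t_1\in\supp u$ they give
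$$
\int_0^{2\epsilon}s^\beta e^{U(t_1+s)}\,ds\le
e^2(2\epsilon\Gamma)^{\beta+1}\int_0^{1/\Gamma}s^\beta e^{U(t_1+s)}\,ds,
$$
and the bound follows by integration in $t_1$.

Divide (\ref{eq:D}) by $\epsilon^{\beta+1}$ and let $\epsilon\to0$. The right-hand side is at most
$C\epsilon\,\E[\mathbf 1_\Omega\Gamma^{\beta+2}]$ and tends to $0$. By Fatou's lemma and the choice
of $J'$, the coefficient of $|D|$ stays away from $0$. Hence $D=0$. \hfill$\square$

\punct{The appearance of the Jordan algebra. Proof of Theorem \ref{th:main}.}\label{ss:algebra}
Let $\cC$ be the covariance operator of $W$, i.e., $\cC B=\E\,\la B,W-1\ra\,(W-1)$. For
$Z\ge0$ put
$$
\mathcal L(Z)=\E\,e^{-\la Z,W\ra},\qquad
\mu(Z)=\mathcal L(Z)^{-1}\,\E\,We^{-\la Z,W\ra}=-\nabla\log\mathcal L(Z).
$$
Apply Lemma \ref{l:pair} to $\phi=e^{-\la Z,W\ra}$ and $\psi=\la B,W\ra$. Here $M_\psi=\cC B$
and $M_\phi=\mathcal L\cdot(\mu-1)$, so $-\la Z,\mu\circ\cC B\ra=\la B,\mu-1\ra$. The trilinear form
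$\tau(Z_1,Z_2,Z_3)=\la Z_1\circ Z_2,Z_3\ra$ is symmetric and $B$ is arbitrary. Therefore
\begin{equation}
\mu(Z)+\cC\bigl(Z\circ\mu(Z)\bigr)=1 .
\label{eq:mu}
\end{equation}
For small $Z$ this linear equation has a unique solution, which is analytic in $Z$:
\begin{equation}
\mu(Z)=1-\cC Z+\cC(Z\circ\cC Z)+O(|Z|^3).
\label{eq:expansion}
\end{equation}
So $\mathcal L(t\cdot1)$ continues analytically through $t=0$. The Laplace transform of a positive
measure is singular at its abscissa of convergence, hence $\tr W$ has an exponential moment.
Thus $\mathcal L$ is analytic near $0$, and (\ref{eq:mu}) holds for all small Hermitian $Z$.

\sm

{\it Step 1: the range of $\cC$ is a Jordan algebra.} By (\ref{eq:expansion}), the third cumulant of
$W$ is the form
$$
\la Z_1\circ\cC Z_2+Z_2\circ\cC Z_1,\ \cC Z_3\ra ,
$$
which must therefore be symmetric. On eigenvectors of $\cC$ with eigenvalues $c_1,c_2,c_3$ it equals
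$(c_1+c_2)\,c_3\,\tau(Z_1,Z_2,Z_3)$. If $\tau(Z_1,Z_2,Z_3)\ne0$, the symmetry gives
$c_1c_2=c_1c_3=c_2c_3$. If in addition $c_1,c_2>0$, then $c_1=c_2=c_3$.

So each eigenspace of $\cC$ with a positive eigenvalue is a Jordan algebra, and the product of two
different such eigenspaces is zero. Hence the range of $\cC$ is a direct sum of simple Jordan
algebras $V_1,\dots,V_k$, and $\cC$ acts on $V_\alpha$ as a scalar $c_\alpha>0$. Since $W$ is not
constant, $k\ge1$.

\sm

{\it Step 2: this algebra is simple and contains $1$.} Let $e_\alpha$ be the unit of $V_\alpha$, and let
$e_0=1-\sum e_\alpha$. Almost surely $W-1$ lies in the range of $\cC$. So $W$ has the block
diagonal form $W=e_0+\sum W^\alpha$ with $W^\alpha\in V_\alpha$. For small $Z=\sum Z^\alpha$,
$Z^\alpha\in V_\alpha$, the solution of (\ref{eq:mu}) is
$\mu=e_0+\sum(e_\alpha+c_\alpha Z^\alpha)^{-1}$, with the inverses taken in $V_\alpha$. Integrating,
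we get
\begin{equation}
\mathcal L(Z)=\prod_\alpha\det(1+c_\alpha Z^\alpha)^{-1/c_\alpha}.
\label{eq:product}
\end{equation}
In particular, the traces $\tr W^\alpha$ are independent gamma variables.

By (\ref{eq:proj}), these traces are integer multiples of $w=\|W\|$. If $k\ge2$, the ratio
$\tr W^1/\tr W^2$ would be almost surely rational, which is impossible. If $e_0\ne0$, then $w=1$ and
$\tr W^1$ would be an integer, which is also impossible. So $k=1$ and $e_1=1$.

The measure $\nu$ is carried by $V_1$ and has a non-degenerate covariance there, so $V=V_1$. Put
$c=c_1$. By analyticity, $\mathcal L(Z)=\det(1+cZ)^{-1/c}$ for all $Z\ge0$ in $V$.

\sm

{\it Step 3: the projections are minimal.} Let $g\in V$, $0<g\le1$. The map $Z\mapsto gZg$ preserves
$V$, and
$$
\mathcal L(gZg)=(\det g)^{-2/c}\,\mathcal L\bigl(Z+(g^{-2}-1)/c\bigr).
$$
So the law of $gWg$ has a positive density with respect to $\nu$, and $\supp\nu$ is invariant under
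$W\mapsto gWg$. Multiples of projections form a closed set, which contains $\supp\nu$ by
(\ref{eq:proj}). Suppose that $wP\in\supp\nu$, $w>0$, and $P=P'+P''$ with non-zero orthogonal
projections $P',P''\in V$. Taking $g=1-P'/2$, we get $w(P'/4+P'')\in\supp\nu$. This is not a
multiple of a projection, a contradiction.

Thus the residues have matrix rank $n/r$. Together with (\ref{eq:series}), this proves a).

\sm

{\it Step 4: the value of $\beta$.} We have $w=\frac rn\tr W$, $\E\tr W=n$ and $\Var\tr W=cn$. So
$\ov w=r$, $v=r^2c/n$, and (\ref{eq:beta}) gives $\beta=2n/(rc)$. This proves b).

Next, $\tr W^2=\frac rn(\tr W)^2$. The mean of the left-hand side is $n$ plus the trace of the
operator $\cC$. Hence
$$
n+c\dim V=r(n+c),\qquad\text{i.e.,}\qquad \tfrac12\,c\,d\,r(r-1)=n(r-1).
$$
For $r\ge2$ this means that $\beta=d$. In particular $\beta$ is rational, so Lemma \ref{l:loop} and
the theorem of \cite{BH} show that $X$ is $\Sine_\beta$. The last assertion of c) follows from the
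list in Subsect.~\ref{ss:jordan}. \hfill$\square$

\punct{Passing to a limit.}\label{ss:limit}
For Hermitian matrices $A$ and $M$, consider the Riccati equation
\begin{equation}
\dot R=RAR+MAM .
\label{eq:riccati}
\end{equation}
Its solution with the initial value $R$ is $T^{A,M}_\theta R=FG^{-1}$, where
$$
\dot F=MAM\,G,\qquad \dot G=-AF,\qquad F(0)=R,\quad G(0)=1 .
$$
The matrix $G^*F-F^*G$ is constant. So if $\Im R>0$, then $G$ is invertible and
\begin{equation}
G^*\,\Im\bigl(T^{A,M}_\theta R\bigr)\,G=\Im R .
\label{eq:G}
\end{equation}
Thus $T^{A,M}_\theta R$ is defined for all $\theta$ and is continuous in $(M,R)$. For $M=1$ the
Cayley transform turns (\ref{eq:riccati}) into $\dot S=i(AS+SA)$. So $T^{A,1}_\theta$ is the map
$S\mapsto e^{i\theta A}Se^{i\theta A}$.

\begin{lemma}\label{l:limit}
Let $R^N$ be random $R$-functions such that the matrices $\Im R^N(i)$ are tight. Let $M_N$ be
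random positive definite matrices tending to $1$ in probability. Let $\mathcal A\ni1$ be a subset of
$\Herm_n$ such that $T_\theta^{A,M_N}R^N$ has the law of $R^N$ for all $A\in\mathcal A$ and all
$\theta$. Suppose that the poles and residues of $R^N$ converge in law to an infinite configuration
with distinct points and non-zero marks. Suppose also that, given the points, these marks are
uncorrelated, with mean $1$ and bounded second moments.

Then a subsequence of $R^N$ converges in law, locally uniformly in the upper half-plane, to an
$R$-function with the limiting poles and residues. Its law is invariant under $T^{A,1}_\theta$ for
all $A\in\mathcal A$.
\end{lemma}

{\sc Proof.} By the weak law of large numbers, almost surely some finite sum of the limiting marks
is positive definite. Since $\Im R^N(i)\ge\sum W_j/(1+x_j^2)$, the matrices $(\Im R^N(i))^{-1}$ are
tight.

Apply (\ref{eq:G}) at $z=i$ with $A=1$, $\theta=\pi/2$. The matrix in the middle has the law of
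$\Im R^N(i)$, so the matrices
$$
G=\cos(\pi M_N/2)-M_N^{-1}\sin(\pi M_N/2)\,R^N(i)
$$
are tight. Hence the $R^N(i)$ are tight. By Montel's theorem, so are the functions $R^N$.

Choose a subsequence along which they converge in law jointly with their poles and residues. The
limit has a positive definite imaginary part. Locally uniform convergence implies vague convergence
of the Herglotz measures. So the measure of the limit is $\sum W_j\delta_{x_j}$, and the limit is an
$R$-function. The invariance follows from the continuity of $T^{A,M}_\theta R$. \hfill$\square$

\punct{Periodic models. Proof of Theorem \ref{th:exist}.}
Let $\cO$ be the manifold of positive multiples of minimal projections of $V$. For $\beta=d$ we have
$$
d\nu_{V,\beta}(W)=\mathrm{const}\cdot e^{-\tr W/c}\,d\varrho(W),
$$
where $\varrho$ is the Riesz measure. It is a smooth measure on $\cO$ with the Laplace transform
$(\det Z)^{-1/c}$, $Z\in V$, $Z>0$ (see \cite{FK}, Chapter VII).

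Let $A,H\in V$. The linear map $W\mapsto HAW+WAH$ preserves $V$. It generates the flow
$W\mapsto gWg^*$, $g=e^{tHA}$, which preserves $\cO$. From the Laplace transform we see that this
flow multiplies the $\varrho$-measure of a set by $|\det g|^{2/c}$. So its divergence with respect to
$\varrho$ is
\begin{equation}
\frac2c\tr AH=\beta\,\frac rn\tr AH .
\label{eq:div}
\end{equation}

Let $x_1,\dots,x_N$ have the law (\ref{eq:circular}), and let $W_1,\dots,W_N$ be independent of them
and of each other, with the law $\nu_{V,\beta}$. Put $\kappa(x)=\frac1N\cot\frac xN$ and
$$
R^N(z)=\sum_jW_j\,\kappa(x_j-z),\qquad M_N=\frac1N\sum_jW_j,\qquad
H_j=\sum_{k\ne j}W_k\,\kappa(x_k-x_j).
$$
Fix $A\in V$ and put $a_j=\frac rn\tr AW_j$. Since $W_j\in\cO$, we have $W_jAW_j=a_jW_j$. Consider the
system
\begin{equation}
\dot x_j=-a_j,\qquad \dot W_j=H_jAW_j+W_jAH_j .
\label{eq:system}
\end{equation}
It has three properties.

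\sm

1) {\it It preserves $M_N$ and acts on $R^N$ as $T^{A,M_N}_\theta$.} The first statement holds because
$\kappa$ is odd. The function $\dot R^N-R^NAR^N-M_NAM_N$ is periodic, and it has no poles by
(\ref{eq:system}). It tends to $0$ as $\Im z\to\pm\infty$, because $R^N\to\pm iM_N$. So it vanishes.

\sm

2) {\it It has zero divergence with respect to our probability measure.} The factor
$\prod e^{-\tr W_j/c}$ is conserved. The matrix $H_j$ does not depend on $W_j$, and $a_j$ does not
depend on $x_j$. By (\ref{eq:div}), the motion of the residues contributes
$\beta\sum_{j\ne k}a_k\,\kappa(x_k-x_j)$. The derivative of the logarithm of the density
(\ref{eq:circular}) is the same sum with the opposite sign.

\sm

3) {\it Almost all its trajectories exist for all times.} The matrices $W_j\le NM_N$ are bounded. On a
bounded time interval during which the points $x_j$ stay separated, the $H_j$ are bounded, and the
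$W_j$ stay away from $0$. So if a trajectory ends at a finite time $\theta_*$, the function
$\mathcal E=-\sum_{j<k}\log|\sin\frac{x_j-x_k}N|$ is unbounded along it. But by 2),
$$
\E\int_0^{\min(\theta_*,T)}|\dot{\mathcal E}|\,d\theta\le T\,\E|\dot{\mathcal E}|,
$$
and the right-hand side is finite because $\beta>0$. Negative times correspond to replacing $A$ by $-A$.

\sm

Hence $T^{A,M_N}_\theta R^N$ has the law of $R^N$. We have $\E\Im R^N(i)=1$, and $M_N\to1$ in
probability. Condition on the invariant event $M_N>0$, whose probability tends to $1$. On this event
$R^N$ is an $R$-function. Its poles and residues converge in law to $\Sine_\beta$ with independent marks.

Lemma \ref{l:limit} with $\mathcal A=V$ gives an $R$-function with these poles and residues, whose law
is invariant under (\ref{eq:K}). It satisfies (I) and (U), so by Lemma \ref{l:apriori} it is given by
(\ref{eq:series}).

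Finally, a fixed real $x$ is almost surely not a pole, and then
$S(x)=\exp(2i\arctan R(x))$ lies in $\exp(iV)=(V+iV)\cap\U(n)$. The closed group generated by the maps
(\ref{eq:K}) is compact. It acts transitively on this set, since $e^{iA}=e^{iA/2}\cdot1\cdot e^{iA/2}$.
So the invariant probability measure is unique. \hfill$\square$

\punct{Proof of Corollary \ref{cor}.}
a) The functions $R^N$ defined by (\ref{eq:livshits}) satisfy (I), so $\E\Im R^N(i)=1$. Apply Lemma
\ref{l:limit} with $M_N=1$ and $\mathcal A=\{1\}$. It shows that the limiting configuration consists of
the poles and residues of an $R$-function satisfying (I). It remains to apply Theorem \ref{th:main} or
Theorem \ref{th:uncorr}.

b) A scalar function $S$ cannot have the stated invariance, so $r\ge2$ and $R$ has the law of $R_V$. By
Theorem \ref{th:exist}, the support of the law of $S(0)$ is $\exp(iV)$. Its complex span is $V+iV$. Hence
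$V+iV$ is invariant under left multiplication by diagonal matrices. Taking adjoints, we get the same for
right multiplication. So $V+iV$ is spanned by the matrix units $E_{kl}$ that it contains.

The condition $E_{kl}\in V+iV$ is an equivalence relation on the indices, because $V$ is a Jordan algebra
containing $1$. Since $V$ is simple, there is only one class. Thus $V=\Herm_n$.

For the Haar measure, the eigenvalues have the law (\ref{eq:circular}) with $\beta=2$, $N=n+m$. The matrix of
eigenvectors can be taken Haar distributed and independent of them. Its blocks of a fixed size, multiplied
by $\sqrt{n+m}$, converge to matrices of independent standard complex Gaussian variables. So the poles and
residues converge to those of $R_{\Herm_n}$. By Lemma \ref{l:limit} and (\ref{eq:series}), every subsequence
of the corresponding functions has a further subsequence converging in law to $R_{\Herm_n}$. \hfill$\square$

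\noindent
Key words: inner functions, characteristic functions, random functions, Jordan algebras, Wishart
distributions, $\Sine_\beta$ process

\sm

\noindent
MSC 60B20, 60G55, 62E10, 17C20, 47A48

\end{document}
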